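\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm{Kol}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Policy Evaluation in Distributional LQR\\ at Super-Geometric Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributional linear quadratic regulator (LQR), a policy is evaluated through the law of its discounted cost, which is a quadratic function of infinitely many disturbances. The known approximation keeps $N$ of them and has Kolmogorov error at most $C\gamma^N$, where $\gamma$ is the discount factor. We show that much smaller errors are attainable, even in total variation. For any disturbance with a density and $2m$ moments, adding one finitely valued random vector to the truncation gives error $o(\gamma^{mN})$. Under mild regularity and tail conditions, which cover uniform and Laplace noise, the error falls to $\gamma^{cN^2}$. For Gaussian disturbances in dimension $n$, we determine the best accuracy of a quadratic polynomial in $N$ disturbances, the class to which the truncation belongs. It is $\gamma^{nN^2/5+O(N)}$, in both the Kolmogorov and the total variation distance. The super-geometric upper bounds carry over to the Conditional Value at Risk (CVaR).
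\end{abstract}

\section{Introduction}

The value function of a policy records only the mean of its return. Distributional reinforcement learning (DRL), introduced by \citet{bellemare}, works with the whole law of the return, and so gives access to quantiles and risk measures. Any computation with this law goes through a finite representation, and one would like to know how much accuracy a representation of a given size can provide.

\citet{wang23} studied this question for the discounted LQR. They wrote the random return $G$ as a series in the disturbances and truncated it to a quadratic polynomial $G_N$ in the first $N$ of them. Their Theorem~2 states that the distribution functions of $G$ and $G_N$ differ by at most $C\gamma^N$. It assumes that the disturbance has a bounded density and a finite second moment, and that the closed-loop matrix has norm less than one. The discarded terms have size $\gamma^N$, so this rate may look unavoidable. However, policy evaluation requires only that the laws be close, and the early disturbances smooth the law of the return very strongly.

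In this paper, we use this smoothing to go beyond geometric rates. We make the following contributions, each valid for every stabilising gain.

\begin{enumerate}
\item For any disturbance with a density and $2m$ moments, we correct $G_N$ by one finitely valued random vector and obtain total variation error $o(\gamma^{mN})$. For $m=1$ the vector can be taken constant, so the known bound is improved under weaker assumptions and with no extra randomness. Under mild further conditions, letting $m$ grow with $N$ gives error $\gamma^{cN^2}$. We also find the exact asymptotic error of $G_N$ for centred noise, which shows that some correction is necessary (Theorem~\ref{thm:general}).
\item For Gaussian disturbances, we show that a single quadratic polynomial in $N$ disturbances can match $2nN$ moments of $G$ and have total variation error at most $\gamma^{nN^2/5-CN}$ (Theorem~\ref{thm:upper}). Every such polynomial has Kolmogorov error at least $\gamma^{nN^2/5+CN}$, whether or not it matches moments (Theorem~\ref{thm:lower}). Thus both the order $N^2$ and the constant $n/5$ are optimal.
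\item We transfer the super-geometric bounds to the CVaR objective of risk-averse LQR (Corollary~\ref{cor:cvar}).
\end{enumerate}

\noindent\textbf{Related Work:}
The extended version \citep{wang24} of \citet{wang23} adds sensitivity, model-free and partially observed results, and retains the rate $\gamma^N$. \citet{teng25} study $G_N$ as a quadratic form and identify its law, for Gaussian noise, as a weighted noncentral chi-square law. \citet{teng26} compute the variance of $G$. We know of no rate faster than $\gamma^N$ in this line of work. For finite state spaces, Kolmogorov and total variation bounds for distributional dynamic programming appear in \citet{zhang} and Kolmogorov and density bounds in \citet{gerstenberg}.

Several of our tools have precedents. Regularity of the laws of polynomials in independent variables is studied by \citet{bally} and \citet{herry}. Conditioning on alternate states is a classical device in limit theorems for Markov chains. \citet{veillette} improve the truncation of a gamma series by approximating its tail, and \citet{liu} fit one noncentral chi-square law to a few cumulants of a quadratic form.

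Closest to Theorem~\ref{thm:upper} are \citet{hk}, \citet{hackmann} and \citet{clark}, who match cumulants by applying Gaussian quadrature to a measure that represents the logarithm of a transform. The last two obtain finite gamma convolutions, and \citet{clark} derives distributional error bounds from the quadrature remainder. We borrow this approach. In those works the gamma shape parameters are free. For a quadratic polynomial they are fixed at $1/2$, and as a result the measure to be discretised depends on its own quadrature nodes. Our lower bound builds on the sign-change argument of classical moment theory \citep{karlin}.

\section{Problem Statement}

We study the system
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=x\in\RR^n,
\]
where the disturbances $w_t$ are i.i.d.\ with law $\mathcal D$ and $\E\|w_0\|^2<\infty$. Their covariance matrix is denoted by $\Sigma$.

\subsection{Classical LQR}

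Fix positive definite cost matrices $Q,R$, a discount factor $\gamma\in(0,1)$ and a policy $u_t=Kx_t$. Throughout, $K$ is stabilising: $A_K=A+BK$ has spectral radius less than one. The stage cost is $c(y)=y^TQ_Ky$, where $Q_K=Q+K^TRK$. Let $P$ be the positive definite solution of $P=Q_K+\gamma A_K^TPA_K$. If $\E w_0=0$, the expected discounted cost is $x^TPx+\bar\eta$, where
\[
\bar\eta=\frac{\gamma}{1-\gamma}\operatorname{tr}(P\Sigma).
\]

\subsection{Distributional LQR}

The random return and its truncation are
\begin{equation}\label{eq:G}
G=G^K(x)=\sum_{t=0}^\infty\gamma^tc(x_t),\qquad
G_N=\sum_{t=0}^{N-1}\gamma^tc(x_t)+\gamma^Nx_N^TPx_N .
\end{equation}
The equation for $P$ gives $G_{k+1}-G_k=\gamma^{k+1}(w_k^TPw_k+2w_k^TPA_Kx_k)$. Hence
\begin{equation}\label{eq:GN}
G_N=x^TPx+\sum_{k=0}^{N-1}\gamma^{k+1}w_k^TP\Big(w_k+2A_K^{k+1}x+2\sum_{\tau=0}^{k-1}A_K^{k-\tau}w_\tau\Big),
\end{equation}
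which is the approximation of \citet{wang23}. Since $\sup_t\E\|x_t\|^2<\infty$, we have $G_N\to G$ almost surely, and this recovers their series for $G$. Let $\mathcal Q_N$ be the set of real polynomials of degree at most two in the coordinates of $w_0,\dots,w_{N-1}$. Then $G_N\in\mathcal Q_N$.

We write $\Law(Y)$ for the law of $Y$ and $\|Y\|_{L^r}=(\E\|Y\|^r)^{1/r}$. The symbol $\|\cdot\|_1$ denotes the total variation norm of a signed measure, or the $L^1$ norm of a function. Errors are measured by
\[
\dk(Y,Y')=\sup_z|\PP(Y\le z)-\PP(Y'\le z)|,\qquad
\dtv(Y,Y')=\tfrac12\|\Law(Y)-\Law(Y')\|_1,
\]
and $\dk\le\dtv$. The constant $C$ may change from line to line. It depends only on $A,B,Q,R,K,\gamma,x$ and $\mathcal D$, as do the constants in $O(\cdot)$ and the meaning of ``large $N$''.

\section{Main Results}

\subsection{Exact Form of the Truncation Error}

The disturbances that $G_N$ discards act on the return through one random vector in $\RR^{n+1}$. Define
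\[
\xi=\sum_{k=0}^\infty\gamma^{k+1}(A_K^{k+1})^TPw_k,\qquad \eta=G^K(0).
\]
Let $(\xi_N,\eta_N)$ be the same functions of $w_N,w_{N+1},\dots$. This is a copy of $(\xi,\eta)$ that is independent of $w_0,\dots,w_{N-1}$.

\begin{lemma}\label{lem:rem}
For every $N\ge0$, almost surely, $G=G_N+\gamma^N(2x_N^T\xi_N+\eta_N)$.
\end{lemma}

\begin{proof}
Letting $N\to\infty$ in \eqref{eq:GN} gives $G^K(x)=x^TPx+2x^T\xi+\eta$. Apply this identity to the trajectory that starts from $x_N$ at time $N$, and substitute the result in \eqref{eq:G}.
\end{proof}

The moments of $(\xi,\eta)$ can be computed by linear algebra, because
\[
\xi=\gamma A_K^T(Pw_0+\xi_1),\qquad \eta=\gamma(w_0^TPw_0+2w_0^T\xi_1+\eta_1).
\]
Indeed, expanding these relations expresses $(I-\gamma^{a+b}(A_K^T)^{\otimes a})\E[\xi^{\otimes a}\eta^b]$ through moments of $w_0$ and moments of $(\xi,\eta)$ with lexicographically smaller $(a+b,b)$. The matrix on the left is invertible.

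We will need two dominating variables,
\[
V=2\|\xi\|+|\eta|,\qquad X=1+\sup_k\|A_K^kx\|+\sum_{k\ge0}\|A_K^kw_k\|.
\]
We have $|2y^T\xi+\eta|\le(1+\|y\|)V$. Reversing the order of $w_0,\dots,w_{N-1}$ shows that $X$ stochastically dominates $1+\|x_N\|$ for every $N$. By Minkowski's inequality, for all $r\ge1$,
\begin{equation}\label{eq:mom}
\|X\|_{L^r}\le C(1+\|w_0\|_{L^r}),\qquad \|V\|_{L^r}+\|G\|_{L^r}\le C(1+\|w_0\|_{L^{2r}})^2 .
\end{equation}

\subsection{Approximation of the Return Distribution for General Disturbances}

Lemma~\ref{lem:rem} suggests replacing $(\xi,\eta)$ by a simpler vector with the same low-order moments. We use Tchakaloff's theorem in the form of \citet{bayer}: a probability measure on $\RR^d$ with finite absolute moments of order $m$ has the same moments of total degree at most $m$ as some probability measure with at most $\binom{m+d}{d}$ atoms.

Suppose that $\E\|w_0\|^{2m}<\infty$. Choose $(\hat\xi,\hat\eta)$, independent of the disturbances, that takes at most $\binom{m+n+1}{n+1}$ values and has the same moments as $(\xi,\eta)$ up to degree $m$. This choice involves neither $x$ nor $N$. Define
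\begin{equation}\label{eq:Ghat}
\hat G_{N,m}=G_N+\gamma^N(2x_N^T\hat\xi+\hat\eta).
\end{equation}
For $m=1$ we take $(\hat\xi,\hat\eta)=(\E\xi,\E\eta)$, so that $\hat G_{N,1}\in\mathcal Q_N$.

When $\mathcal D$ has a density $g$, put $\omega(\varepsilon)=\sup_{\|v\|\le\varepsilon}\|g(\cdot+v)-g\|_1$. For every density, $\omega\le2$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

\begin{theorem}\label{thm:general}
Suppose that $\mathcal D$ has a density, not necessarily bounded.
\begin{enumerate}
\item[(i)] The return $G$ has a $C^\infty$ density $f$ whose derivatives are all integrable, and $\dtv(G,G_N)\le C\gamma^N$. If $\E w_0=0$, then as $N\to\infty$,
\[
\gamma^{-N}\dk(G,G_N)\to\bar\eta\,\|f\|_\infty>0,\qquad
\gamma^{-N}\dtv(G,G_N)\to\tfrac12\bar\eta\,\|f'\|_1 .
\]
\item[(ii)] If $\E\|w_0\|^{2m}<\infty$ for an integer $m\ge1$, then $\dtv(G,\hat G_{N,m})=o(\gamma^{mN})$ as $N\to\infty$.
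\item[(iii)] Suppose that $\omega(\varepsilon)\le C\varepsilon^\beta$ for some $\beta\in(0,1]$, and that $\E\exp(\|w_0\|^\kappa)<\infty$ for some $\kappa>0$. Then, for $N\ge2$ and $m=2\lceil N/8\rceil$,
\[
\dtv(G,\hat G_{N,m})\le\gamma^{\beta N^2/8-CN\log N}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that the law of $G_N$ is nearly smooth even after conditioning on $x_N$. We then use this smoothness to exploit the matched moments.

\emph{Step 1: smoothing by one stage.}
Let $a=(Q_K)_{11}>0$ and $\psi(h)=8\,\omega\big((1+\|A_K\|)\sqrt{|h|/a}\big)$. We claim that, for every initial state $x_0$ and every real $h$,
\begin{equation}\label{eq:one}
\E\big\|(\delta_0-\delta_h)*\Law(c(x_1)\mid x_2)\big\|_1\le\psi(h).
\end{equation}
Assume $h\ne0$ and put $\varepsilon=\sqrt{|h|/a}$. For $v\in L^1(\RR)$, let $Sv$ be the image of the measure $v(s)\,ds$ under a map $s\mapsto a(s-s_0)^2+c_0$. If $v$ is the indicator of a bounded interval with endpoint $s_0$, then $Sv$ has a nonincreasing density on $(c_0,\infty)$. In that case
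\[
\|(\delta_0-\delta_h)*Sv\|_1=2\,(Sv)([c_0,c_0+|h|])\le2\varepsilon .
\]
For general $v$, the average $\bar v=\int_0^1v(\cdot+\tau\varepsilon)\,d\tau$ has the integrable derivative $(v(\cdot+\varepsilon)-v)/\varepsilon$. Almost everywhere,
\[
\bar v=\int_{-\infty}^{s_0}\bar v'(s)\mathbf 1_{[s,s_0]}\,ds-\int_{s_0}^\infty\bar v'(s)\mathbf 1_{[s_0,s]}\,ds .
\]
Therefore
\begin{align*}
\|(\delta_0-\delta_h)*Sv\|_1&\le2\|v-\bar v\|_1+2\varepsilon\|\bar v'\|_1\\
&\le2\int_0^1\|v(\cdot+\tau\varepsilon)-v\|_1\,d\tau+2\|v(\cdot+\varepsilon)-v\|_1 .
\end{align*}
The pair $(x_1,x_2)$ has density $g(y-A_Kx_0)g(z-A_Ky)$. As a function of the first coordinate $s$ of $y$, the cost $c(y)$ has the form $a(s-s_0)^2+c_0$. Apply the last inequality in that coordinate, and integrate over the other coordinates of $y$ and over $z$. A shift of $y$ by at most $\varepsilon$ changes the joint density by at most $\omega(\varepsilon)+\omega(\|A_K\|\varepsilon)$ in $L^1$. This proves \eqref{eq:one}.

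\emph{Step 2: smoothing by many stages.}
Let $\Lambda_y=\Law(G_N\mid x_N=y)$ and let $2j\le N$. Condition on all states except $x_1,x_3,\dots,x_{2j-1}$. By the Markov property, these $j$ states become independent. The conditional law of $G_N$, and also that of $G$, is then a translate of $\nu_1*\dots*\nu_j$, where
\[
\nu_i=\Law\big(\gamma^{2i-1}c(x_{2i-1})\mid x_{2i-2},x_{2i}\big).
\]
The state $x_N$ is among those conditioned on. Since the norm is convex and submultiplicative under convolution,
\begin{align*}
\E\|(\delta_0-\delta_{h_1})*\dots*(\delta_0-\delta_{h_j})*\Lambda_{x_N}\|_1
&\le\E\prod_{i=1}^j\|(\delta_0-\delta_{h_i})*\nu_i\|_1\\
&\le\prod_{i=1}^j\psi(\gamma^{1-2i}h_i).
\end{align*}
For the last inequality, integrate out $x_{2j},x_{2j-2},\dots,x_2$ in turn and use \eqref{eq:one}.

Let $\varphi_j$ denote the centred normal law with standard deviation $\gamma^{2j}$, and also its density. Put $D_j=(\delta_0-\varphi_j)^{*j}$ and $D_0=\delta_0$. Averaging over independent $h_1,\dots,h_j\sim\varphi_j$ gives
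\begin{equation}\label{eq:many}
\E\|D_j*\Lambda_{x_N}\|_1\le\Pi_j\quad(2j\le N),\qquad \|D_j*\Law(G)\|_1\le\Pi_j\quad(j\ge0).
\end{equation}
Here $\Pi_j=\prod_{i=1}^j\E\psi(\gamma^{2i-1}Z)$, with $Z$ standard normal and $\Pi_0=1$. The factors of $\Pi_j$ tend to zero by dominated convergence, so $\Pi_j$ decays faster than every geometric sequence. If $\omega(\varepsilon)\le C\varepsilon^\beta$, then
\begin{equation}\label{eq:Pi}
\Pi_j\le C^j\gamma^{\beta j^2/2}.
\end{equation}

\emph{Step 3: decomposition into scales.}
We have $\delta_0-D_j=\varphi_j*\sum_{i=0}^{j-1}(\delta_0-\varphi_j)^{*i}$, and $\varphi_{j-1}$ is the convolution of $\varphi_j$ with a normal law. Hence, for $j\ge1$,
\begin{align}
D_{j-1}-D_j&=(\delta_0-D_j)*D_{j-1}-(\delta_0-D_{j-1})*D_j\nonumber\\
&=\varphi_j*(U_j*D_{j-1}-\tilde U_j*D_j),\label{eq:scales}
\end{align}
where $U_j$ and $\tilde U_j$ are signed measures of norm at most $2^j$. By \eqref{eq:many},
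\[
\Law(G)=\sum_{j\ge1}(D_{j-1}-D_j)*\Law(G),
\]
and the $j$th term is the convolution of $\varphi_j$ with a measure of norm at most $2^j(\Pi_{j-1}+\Pi_j)$. The Cauchy--Schwarz inequality for Hermite polynomials gives $\|\varphi_j^{(k)}\|_1\le\sqrt{k!}\,\gamma^{-2jk}$. So the series converges in $L^1$ after any number of differentiations, which proves the assertion about $f$.

Now let $\hat G$ be given by \eqref{eq:Ghat} with any finitely valued $(\hat\xi,\hat\eta)$ independent of the disturbances. Put
\[
\sigma_y=\Law\big(\gamma^N(2y^T\xi+\eta)\big)-\Law\big(\gamma^N(2y^T\hat\xi+\hat\eta)\big).
\]
Lemma~\ref{lem:rem} gives $\Law(G)-\Law(\hat G)=\E[\Lambda_{x_N}*\sigma_{x_N}]$. With $J=\lfloor N/2\rfloor$, convolve this identity with $\delta_0=D_J+\sum_{j=1}^J(D_{j-1}-D_j)$ and use \eqref{eq:scales}. The variable $\|D_j*\Lambda_{x_N}\|_1$ is at most $2^j$ and has mean at most $\Pi_j$. Thus H\"older's inequality yields, for $r\ge2$,
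\begin{equation}\label{eq:master}
\dtv(G,\hat G)\le\Pi_J+\sum_{j=1}^J4^j\big(\Pi_{j-1}^{1-1/r}+\Pi_j^{1-1/r}\big)E_j,\qquad
E_j=\big(\E\|\varphi_j*\sigma_{x_N}\|_1^r\big)^{1/r}.
\end{equation}
We estimate $E_j$ by Taylor's formula in $L^1$:
\begin{equation}\label{eq:taylor}
\Big\|\varphi_j(\cdot-z)-\sum_{i<k}\frac{(-z)^i}{i!}\varphi_j^{(i)}\Big\|_1\le(|z|\gamma^{-2j})^k .
\end{equation}

\emph{Step 4: proof of (ii).}
Take $r=2$ and write $s=|z|\gamma^{-2j}$. The Taylor term of degree $m$ has norm at most $s^m$. By \eqref{eq:taylor} with $k=m$ and $k=m+1$, the remainder after that term has norm at most $2s^m\min(1,s)$. Since $\sigma_y$ annihilates polynomials of degree at most $m$,
\[
\|\varphi_j*\sigma_y\|_1\le2\gamma^{m(N-2j)}(1+\|y\|)^m\,\chi\big(\gamma^{N-2j}(1+\|y\|)\big),
\]
where $\chi(s)=\E[V^m\min(1,sV)+\hat V^m\min(1,s\hat V)]$ and $\hat V=2\|\hat\xi\|+|\hat\eta|$. The function $\chi$ is bounded, nondecreasing, and tends to zero at zero. Consequently
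\[
\gamma^{-mN}E_j\le2\gamma^{-2mj}\big\|X^m\chi(\gamma^{N-2j}X)\big\|_{L^2}.
\]
By \eqref{eq:mom}, the last norm is bounded uniformly in $N$ and $j$. It tends to zero as $N\to\infty$ for each fixed $j$. Since $\Pi_j$ decays faster than every geometric sequence, dominated convergence in \eqref{eq:master} proves (ii).

\emph{Step 5: proof of (i).}
Take $(\hat\xi,\hat\eta)=0$ and $r=2$. Then \eqref{eq:taylor} with $k=1$ gives $E_j\le C\gamma^{N-2j}$, and \eqref{eq:master} gives $\dtv(G,G_N)\le C\gamma^N$. If $\E w_0=0$, then $(\E\xi,\E\eta)=(0,\bar\eta)$. Part (ii) with $m=1$ now gives $\dtv(G-\bar\eta\gamma^N,G_N)=o(\gamma^N)$. The two limits follow, because the smoothness of $f$ implies that $\dk(G,G-h)/h\to\|f\|_\infty$ and $\dtv(G,G-h)/h\to\|f'\|_1/2$ as $h\downarrow0$.

\emph{Step 6: proof of (iii).}
Take $r=N$, and $k=m$ in \eqref{eq:taylor}. As $m$ is even, the two laws that define $\sigma_y$ have the same $m$th absolute moment. The tail assumption gives $\|w_0\|_{L^s}\le Cs^{1/\kappa}$ for $s\ge1$. By \eqref{eq:mom},
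\[
E_j\le2\gamma^{m(N-2j)}\|V\|_{L^m}^m\|X\|_{L^{mN}}^m\le\gamma^{m(N-2j)}e^{CN\log N}.
\]
By \eqref{eq:Pi}, the $j$th summand of \eqref{eq:master} is at most $\gamma^{\beta j^2/2+m(N-2j)}e^{CN\log N}$. Since $m\ge N/4$, the exponent of $\gamma$ is nonincreasing for $j\in[0,N/2]$, so it is at least $\beta N^2/8$. Also $\Pi_J\le\gamma^{\beta N^2/8}e^{CN}$. Adding these bounds proves (iii).
\end{proof}

\begin{remark}
Every density of bounded variation has $\beta=1$. Thus (iii) covers Gaussian and Laplace noise, uniform noise on a convex body, and finite mixtures of these. The correction then takes $O(N^{n+1})$ values.

Part (i) also gives an independent proof of the bound of \citet{wang23}. Their argument treats $G_N$ and $G-G_N$ as independent, although in general both depend on $x_N$. It also uses a bound on the density of $G_N$, which fails for Gaussian noise when $n=N=1$. Steps 1--3 require neither property.
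\end{remark}

\subsection{Quadratic Approximation for Gaussian Disturbances}\label{sec:gauss}

The law of $\hat G_{N,m}$ is a finite mixture of laws of elements of $\mathcal Q_N$. We now ask what a single element of $\mathcal Q_N$ can achieve. In this subsection and the next, $\mathcal D=\mathcal N(\bar w,\Sigma)$ with $\Sigma$ positive definite. We write
\[
M=nN,\qquad q=\gamma^{1/n},\qquad\text{so that}\qquad q^{M^2/5}=\gamma^{nN^2/5}.
\]
The variables $Z_j$ are independent and standard normal, and $\phi_Y(t)=\E e^{\ii tY}$. We first diagonalise the return; see \citet{teng25} for the corresponding representation of $G_N$.

\begin{lemma}\label{lem:spec}
There are $\lambda_1\ge\lambda_2\ge\cdots$ with $C^{-1}q^j\le\lambda_j\le Cq^j$, and a square-summable sequence $(b_j)$, such that $G$ has the law of $c(x)+\sum_{j\ge1}(\sqrt{\lambda_j}Z_j+b_j)^2$. Moreover, $\PP(G>z)\le Ce^{-z/C}$, the function $|\phi_G(t)|$ is nonincreasing in $|t|$, and
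\begin{equation}\label{eq:decay}
|\phi_G(q^{-k})|=q^{k^2/4}e^{O(k+1)}\qquad\text{for real }k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $w_k=\bar w+\Sigma^{1/2}z_k$. Set $d_0=\Sigma^{-1/2}(\bar w+A_Kx)$ and $d_k=\Sigma^{-1/2}\bar w$ for $k\ge1$. Then $G=c(x)+\|\mathcal T(z+d)\|_{\ell^2}^2$, where $\mathcal T=\mathcal B\Gamma$ and
\[
(\Gamma z)_k=\gamma^{k/2}z_k,\qquad
(\mathcal Bv)_t=(\gamma Q_K)^{1/2}\sum_{k=0}^t(\sqrt\gamma A_K)^{t-k}\Sigma^{1/2}v_k .
\]
The operator $\mathcal B$ is bounded on $\ell^2$ and has a bounded, block bidiagonal inverse. So the squared singular values $\lambda_j$ of $\mathcal T$ are within constant factors of those of $\Gamma$, and hence of $q^j$. Expanding $\mathcal T(z+d)$ in the orthonormal basis $(e_j)$ of left singular vectors gives the representation, with $b_j=\langle\mathcal Td,e_j\rangle$.

The representation implies $\E e^{G/(4\lambda_1)}<\infty$, which gives the tail bound. It also implies
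\begin{equation}\label{eq:modulus}
|\phi_G(t)|=\prod_j(1+4t^2\lambda_j^2)^{-1/4}\cdot\exp\Big(-\sum_j\frac{2t^2\lambda_jb_j^2}{1+4t^2\lambda_j^2}\Big),
\end{equation}
in which every factor is nonincreasing in $|t|$. Let $t=q^{-k}$. In the product, the factors with $j\le k$ are comparable to $q^{(k-j)/2}$, and the others multiply to $e^{O(1)}$. The product is therefore $q^{k^2/4}e^{O(k+1)}$.

To bound the sum, split $d=d'+d''$, where $d'$ consists of the first $\lceil k/n\rceil$ blocks of $d$. Then $b_j=\sqrt{\lambda_j}\,b_j'+b_j''$, where $\sum_j(b_j')^2=\|d'\|_{\ell^2}^2\le C(k+1)$ and $\sum_j(b_j'')^2=\|\mathcal Td''\|_{\ell^2}^2\le Cq^k$. The sum in \eqref{eq:modulus} is at most $\sum_j(b_j')^2+t\sum_j(b_j'')^2\le C(k+1)$.
\end{proof}

To a variable $H=c_H+\sum_j\theta_j(Z_j+h_j)^2$ we associate the signed measure
\[
\mu_H=c_H\delta_0+\sum_j\big(I_{\theta_j}+\theta_jh_j^2\,\delta_{\theta_j}\big),
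\]
where $I_\theta$ is defined by $\int v\,dI_\theta=\int_0^\theta v(u)\,du$, also for negative $\theta$. The characteristic function of a noncentral chi-square variable gives
\begin{equation}\label{eq:logcf}
\phi_H(t)=\exp\int\frac{\ii t}{1-2\ii tu}\,\mu_H(du).
\end{equation}
In particular, the $k$th cumulant of $H$ is $2^{k-1}k!\int u^{k-1}d\mu_H$. By Lemma~\ref{lem:spec}, these formulas also apply to $G$, and $\mu_G$ is a finite positive measure on $[0,\lambda_1]$. We compare $G$ and $H$ through
\begin{equation}\label{eq:Delta}
\Delta(t)=\int\frac{\ii t}{1-2\ii tu}\,(\mu_G-\mu_H)(du),\qquad\text{for which}\qquad\phi_H=\phi_Ge^{-\Delta}.
\end{equation}

We recall the basic facts about Gaussian quadrature \citep[Chapter~III]{szego}. Let $\nu$ be a finite positive measure on $[0,\lambda_1]$ with infinite support. There is a unique monic polynomial of degree $M$ that is $\nu$-orthogonal to all polynomials of lower degree. Its zeros $\zeta_1>\dots>\zeta_M$, the nodes, lie in $(0,\lambda_1)$ and depend continuously on the moments of $\nu$. There are weights $a_j>0$ such that $\sum_ja_j\delta_{\zeta_j}$ and $\nu$ have the same moments up to degree $2M-1$.

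\begin{theorem}\label{thm:upper}
Suppose that $\mathcal D$ is a nondegenerate Gaussian law. For every $N\ge1$ there are $\theta_j,a_j>0$ such that
\[
H_N=c(x)+\sum_{j=1}^{nN}\big(\sqrt{\theta_j}\,Z_j+\sqrt{a_j}\big)^2\in\mathcal Q_N
\]
has the same first $2nN$ moments as $G$ and satisfies
\[
\dtv(G,H_N)\le\gamma^{nN^2/5-CN}.
\]
Here $Z_1,\dots,Z_{nN}$ are the coordinates of $\Sigma^{-1/2}(w_k-\bar w)$, $0\le k<N$.
\end{theorem}

\begin{proof}
\emph{Step 1: a quadrature rule that reproduces its own nodes.}
For $\theta\in\prod_{j\le M}[0,\lambda_j]$, set $\theta_j=0$ for $j>M$ and define
\begin{equation}\label{eq:nu}
\nu_\theta=\sum_{j\ge1}\big(\mathbf 1_{[\theta_j,\lambda_j]}(u)\,du+b_j^2\delta_{\lambda_j}\big).
\end{equation}
This positive measure has infinite support and mass at most $C$, and its moments are continuous in $\theta$. Let $\zeta_j(\theta)$ be its nodes. By Brouwer's theorem, there is a point $\theta$ with
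\[
\theta_j=\min(\zeta_j(\theta),\lambda_j),\qquad j=1,\dots,M.
\]
Fix this point, and write $\nu=\nu_\theta$ and $\pi(u)=\prod_{j\le M}(u-\zeta_j)$.

We claim that $\theta_j=\zeta_j$ for all $j\le M$. If not, let $j$ be the least index with $\zeta_j>\lambda_j$. Then $j\ge2$. The summands of \eqref{eq:nu} with index $i<j$ are supported in $[\zeta_{j-1},\infty)$, because $\theta_i=\zeta_i$. Those with index $i\ge j$ are supported in $[0,\lambda_j]$. So $\nu$ gives no mass to $(\zeta_j,\zeta_{j-1})$. The polynomial
\[
\frac{\pi(u)^2}{(u-\zeta_j)(u-\zeta_{j-1})}
\]
is nonnegative outside that interval, and therefore has positive $\nu$-integral. But it is the product of $\pi$ and a polynomial of degree $M-2$, so its integral is zero. This contradiction proves the claim.

Define $H_N$ using these $\theta_j$ and the quadrature weights $a_j$. Then
\[
\mu_G-\mu_{H_N}=\nu-\sum_{j\le M}a_j\delta_{\theta_j}.
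\]
This measure annihilates polynomials of degree below $2M$. Hence the first $2M$ cumulants of $G$ and $H_N$ agree, and so do the first $2M$ moments. By increasing $C$, it suffices to prove the error bound for large $M$.

\emph{Step 2: the quadrature error.}
For real $t\ne0$ put $s=2\ii t$. The function $(1-\pi(u)^2/\pi(1/s)^2)/(1-su)$ is a polynomial in $u$ of degree $2M-1$, and it equals $1/(1-su)$ at the nodes. Subtracting it in \eqref{eq:Delta} gives
\begin{equation}\label{eq:quaderr}
|\Delta(t)|=\Big|\frac{t}{\pi(1/s)^2}\int\frac{\pi(u)^2}{1-su}\,d\nu\Big|
\le|t|\prod_{j\le M}\frac{4t^2}{1+4t^2\theta_j^2}\int\pi^2\,d\nu .
\end{equation}

To bound the last integral, put $\tilde\theta_1=\lambda_1$ and $\tilde\theta_j=\min(\lambda_j,\theta_{j-1})$ for $2\le j\le M$. Let $\tilde\pi(u)=\prod_{j\le M}(u-\tilde\theta_j)$. By orthogonality, $\int\pi^2d\nu=\int\pi\tilde\pi\,d\nu$. The intervals $[\theta_i,\tilde\theta_i]$ have disjoint interiors, so $\pi\tilde\pi\le0$ on their union. This union contains $[\theta_j,\lambda_j]$ for each $j\le M$: given $u$ in that interval, the least $i$ with $\theta_i\le u$ satisfies $u\le\tilde\theta_i$. Thus the first $M$ summands of \eqref{eq:nu} contribute at most zero to $\int\pi\tilde\pi\,d\nu$.

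The other summands are supported in $[0,\lambda_{M+1}]$. On that interval, $|u-\theta_j|$ and $|u-\tilde\theta_{j+1}|$ are at most $m_j:=\max(\theta_j,\lambda_{M+1})$, while $|u-\tilde\theta_1|\le\lambda_1\le e^{CM}m_M$. Therefore
\[
\int\pi^2\,d\nu\le e^{CM}\prod_{j\le M}m_j^2 .
\]
Let $T=q^{-9M/10}$. For large $M$ and $|t|\le T$ we have $2|t|\lambda_{M+1}\le1$, and hence
\[
\frac{4t^2m_j^2}{1+4t^2\theta_j^2}\le\min(1,4t^2\lambda_j^2).
\]
Substituting in \eqref{eq:quaderr} and using $\lambda_j\le Cq^j$, we obtain
\begin{equation}\label{eq:Dupper}
|\Delta(t)|\le q^{(M-k)^2}e^{CM}\qquad\text{for }|t|\le q^{-k},\quad0\le k\le9M/10 .
\end{equation}

\emph{Step 3: low frequencies.}
For large $M$, \eqref{eq:Dupper} shows that $|\Delta|\le1$ on $[-T,T]$, so $|\phi_G-\phi_{H_N}|\le2|\phi_G||\Delta|$ there. We have
\[
\frac{k^2}{4}+(M-k)^2=\frac{M^2}{5}+\frac54\Big(k-\frac{4M}{5}\Big)^2 .
\]
Apply \eqref{eq:decay} and \eqref{eq:Dupper} when $|t|=q^{-k}\ge1$, and \eqref{eq:Dupper} with $k=0$ when $|t|\le1$. It follows that
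\begin{equation}\label{eq:low}
|\phi_G(t)-\phi_{H_N}(t)|\le q^{M^2/5}e^{CM}\qquad\text{for }|t|\le T .
\end{equation}

\emph{Step 4: high frequencies.}
We first show that $\theta_3\ge\lambda_3/2$ for large $M$. Fix three continuous probability densities with disjoint supports in $(\lambda_3/2,\lambda_3)$. If $\theta_3<\lambda_3/2$, then one of them vanishes at every node, while its $\nu$-integral is at least one. However, the quadrature error of a continuous function is at most $2\nu(\RR)$ times its uniform distance on $[0,\lambda_1]$ from the polynomials of degree below $2M$. For our three functions this tends to zero as $M\to\infty$, which proves the assertion.

The analogue of \eqref{eq:modulus} holds for $H_N$. We use the decay of its first three factors and the monotonicity of the others, and do the same for $G$. Since $|\phi_{H_N}(T)|\le e|\phi_G(T)|$, we get for $|t|\ge T$
\[
|\phi_G(t)|+|\phi_{H_N}(t)|\le C|\phi_G(T)|\,(T/|t|)^{3/2}\le q^{81M^2/400}e^{CM}(T/|t|)^{3/2}.
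\]
As $81/400>1/5$, this and \eqref{eq:low} give $\|\phi_G-\phi_{H_N}\|_1\le q^{M^2/5}e^{CM}$. By Fourier inversion, the same bound holds for $\|f-f_N\|_\infty$, where $f_N$ is the density of $H_N$. Finally, since $G\ge0$,
\[
\dtv(G,H_N)=\int(f-f_N)_+\le M^3\|f-f_N\|_\infty+\PP(G>M^3)\le q^{M^2/5}e^{CM}.\qedhere
\]
\end{proof}

\subsection{Optimality of the Quadratic Approximation}

The next theorem shows that the exponent in Theorem~\ref{thm:upper} cannot be improved within $\mathcal Q_N$. The competing polynomial may be indefinite, and its coefficients may depend in any way on $N$ and on the problem data.

\begin{theorem}\label{thm:lower}
Suppose that $\mathcal D$ is a nondegenerate Gaussian law. For all large $N$, every $H\in\mathcal Q_N$ satisfies $\dk(G,H)\ge\gamma^{nN^2/5+CN}$. Consequently, for both $d=\dk$ and $d=\dtv$,
\[
\inf_{H\in\mathcal Q_N}d(G,H)=\gamma^{nN^2/5+O(N)} .
\]
\end{theorem}

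\begin{proof}
No constant below depends on $H$. Every $H\in\mathcal Q_N$ is an almost sure limit of elements $H^{(l)}\in\mathcal Q_N$ with nonsingular quadratic part. The distribution function of $G$ is uniformly continuous, so $\limsup_l\dk(G,H^{(l)})\le\dk(G,H)$. It thus suffices to treat the nonsingular case. After diagonalising and completing squares,
\[
H=c_H+\sum_{j=1}^M\theta_j(Z_j+h_j)^2,\qquad\theta_1\ge\dots\ge\theta_M,\quad\theta_j\ne0 .
\]
Let $\sigma=\mu_G-\mu_H$. Its absolutely continuous part has a nonnegative density on $u<0$. On $u>0$ that density is
\begin{equation}\label{eq:count}
\#\{j:\lambda_j>u\}-\#\{j:\theta_j>u\}.
\end{equation}

\emph{Step 1: a polynomial with the sign of $\sigma$.}
With $\lambda_0=\infty$, put
\[
l_j=\min(\theta_j,\lambda_j),\qquad r_j=\min(\theta_j,\lambda_{j-1}),\qquad p(u)=\prod_{j=1}^M(u-l_j)(u-r_j).
\]
We claim that $u^2p(u)\,\sigma(du)$ is a positive measure.

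If $(l_j,r_j)$ is nonempty, it lies in $(\lambda_j,\lambda_{j-1})$ and below $\theta_j$. So these open intervals are disjoint, and $p\le0$ on each. On such an interval \eqref{eq:count} is negative, $\mu_G$ has no atom, and the atoms of $\mu_H$ are nonnegative. Hence $\sigma\le0$ there.

Next, the set $\bigcup_i[l_i,r_i]$ contains every $u$ with $\lambda_j\le u\le\theta_j$ for some $j\le M$: take the least $i$ with $\lambda_i\le u$. It also contains $\theta_j=l_j$ when $\theta_j\le\lambda_j$. It therefore contains every $\theta_j$ and every point at which \eqref{eq:count} is negative. Outside this set and the origin, $\sigma\ge0$ and $p>0$. Finally, $u^2p(u)$ vanishes at the origin and at all the endpoints $l_j,r_j$. The claim follows.

\emph{Step 2: an interval on which $\sigma$ is not small.}
Put $\theta_{M+1}=-\infty$, and let $s\le M+1$ be the least index with $\theta_s<\lambda_s/2$. On $I=(\lambda_s/2,\lambda_s)$, the density \eqref{eq:count} is at least one. If $j<s$, then $r_j\ge l_j\ge\lambda_j/2$. If $j\ge s$, then $\lambda_s\ge\lambda_j$. In both cases,
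\begin{equation}\label{eq:roots}
\max(\lambda_s,|\varrho|)\ge\lambda_j/2\qquad\text{for }\varrho\in\{l_j,r_j\}.
\end{equation}

For any real $\varrho$, the mean of $\log|u-\varrho|$ over $I$ is at least $\log(\max(\lambda_s,|\varrho|)/(8e))$. If $|\varrho|\ge2\lambda_s$, this follows from $|u-\varrho|\ge|\varrho|/2$. Otherwise, we use that the mean is smallest when $\varrho$ is the midpoint of $I$, where it equals $\log(\lambda_s/(4e))$. Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
\int_Iu^2|p(u)|\,du\ge(\lambda_s/2)^3(8e)^{-2M}\prod_\varrho\max(\lambda_s,|\varrho|),
\end{equation}
where $\varrho$ runs over the $2M$ roots of $p$, with multiplicity.

\emph{Step 3: a lower bound for $\Delta$.}
Set
\[
k=\lceil4M/5\rceil,\qquad\tau=\max(\lambda_s,\lambda_k),\qquad T=\frac1{2\lambda_k},\qquad\Delta^*=\max_{|t|\le T}|\Delta(t)| .
\]
Let $L=M+2$, let $y_i=\tau(1+i/L)$ for $1\le i\le L$, and put $W(u)=\prod_{i=1}^L(u^2+y_i^2)$. We estimate
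\[
\mathcal I=\int\frac{u^2p(u)}{W(u)}\,\sigma(du)
\]
from both sides. On $I$ we have $W\le(5\tau^2)^L$. So Steps 1 and 2 give
\begin{equation}\label{eq:Ilow}
\mathcal I\ge e^{-CM}\lambda_s^3\,\tau^{-2L}\prod_\varrho\max(\lambda_s,|\varrho|).
\end{equation}

The polynomial $W$ has simple zeros and a larger degree than $u^2p(u)$. For each zero $\zeta=\pm\ii y_i$, the number $t_\zeta=1/(2\ii\zeta)$ is real and lies in $[-T,T]$. By \eqref{eq:Delta}, $\int(u-\zeta)^{-1}d\sigma=-2\Delta(t_\zeta)$. Partial fractions therefore give
\[
\mathcal I=-2\sum_\zeta\frac{\zeta^2p(\zeta)}{W'(\zeta)}\,\Delta(t_\zeta).
\]
Here $|\zeta|\le2\tau$ and $|\zeta-\varrho|\le3\max(\tau,|\varrho|)$. Moreover,
\[
|W'(\pm\ii y_i)|=2y_i\prod_{i'\ne i}|y_{i'}^2-y_i^2|
\ge(2\tau)^L(\tau/L)^{L-1}(i-1)!\,(L-i)!\ge e^{-L}\tau^{2L-1},
\]
because $(i-1)!\,(L-i)!\ge2^{1-L}(L-1)!$ and $L!\ge(L/e)^L$. Hence
\begin{equation}\label{eq:Iup}
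\mathcal I\le e^{CM}\tau^{3-2L}\Delta^*\prod_\varrho\max(\tau,|\varrho|).
\end{equation}
We have $\lambda_s/\tau\ge\lambda_{M+1}/\lambda_1\ge e^{-CM}$. Comparing \eqref{eq:Ilow} with \eqref{eq:Iup} yields
\[
\Delta^*\ge e^{-CM}\prod_\varrho\frac{\max(\lambda_s,|\varrho|)}{\max(\tau,|\varrho|)} .
\]
Each ratio equals $\min\big(1,\max(\lambda_s,|\varrho|)/\lambda_k\big)$. By \eqref{eq:roots},
\[
\Delta^*\ge e^{-CM}\prod_{j=k+1}^M(\lambda_j/\lambda_k)^2\ge q^{M^2/25}e^{-CM}.
\]

\emph{Step 4: return to distribution functions.}
The function $\Delta$ is continuous and vanishes at zero. So there is $t\in[-T,T]$ with $|\Delta(t)|=\min(1/2,\Delta^*)$, and at this point $|1-e^{-\Delta(t)}|\ge|\Delta(t)|/2$. Since $T=q^{-4M/5+O(1)}$, Lemma~\ref{lem:spec} gives $|\phi_G(t)|\ge q^{4M^2/25}e^{-CM}$. Therefore
\begin{equation}\label{eq:cfgap}
|\phi_G(t)-\phi_H(t)|\ge q^{M^2/5}e^{-CM}.
\end{equation}

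Let $\varepsilon=\dk(G,H)$. By integration by parts, the interval $(0,M^3]$ contributes at most $(2+TM^3)\varepsilon$ to the left side of \eqref{eq:cfgap}. Outside this interval, $G$ has mass $\PP(G>M^3)$ and $H$ has mass at most $\PP(G>M^3)+2\varepsilon$. Thus
\[
q^{M^2/5}e^{-CM}\le(4+TM^3)\varepsilon+Ce^{-M^3/C}.
\]
For large $M$, the last term is at most half of the left side. Since $T\le e^{CM}$, the lower bound on $\varepsilon$ follows. Together with Theorem~\ref{thm:upper}, it gives the final assertion.
\end{proof}

\begin{remark}
For Gaussian noise, the least $N$ for which $\mathcal Q_N$ contains an $\varepsilon$-accurate approximation is, as $\varepsilon\to0$,
\[
N=\sqrt{\frac{5\log(1/\varepsilon)}{n\log(1/\gamma)}}+O(1).
\]
For centred noise, Theorem~\ref{thm:general}(i) shows that the truncation needs $N=\log(1/\varepsilon)/\log(1/\gamma)+O(1)$. These comparisons are asymptotic for a fixed system; we have not tracked the constants as $\gamma\to1$. The lower bound concerns $\mathcal Q_N$ and does not cover mixtures such as \eqref{eq:Ghat}.
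\end{remark}

\section{Application to Risk-Averse LQR}

\citet{wang23} evaluate a gain by the CVaR of $G_N$. For a risk level $\alpha\in(0,1]$, we use the formula of \citet{rockafellar},
\[
\CVaR_\alpha[Y]=\inf_{s\in\RR}\big\{s+\alpha^{-1}\E(Y-s)_+\big\}.
\]
For centred noise and $\alpha=1$, Lemma~\ref{lem:rem} shows that the truncated objective has error exactly $\bar\eta\gamma^N$. The new approximations make the error super-geometric at every risk level.

\begin{corollary}\label{cor:cvar}
Under the assumptions of Theorem~\ref{thm:general}(iii), with $N\ge2$ and $m=2\lceil N/8\rceil$,
\[
\big|\CVaR_\alpha[G]-\CVaR_\alpha[\hat G_{N,m}]\big|\le\alpha^{-1}\gamma^{\beta N^2/8-CN\log N}.
\]
Under the assumptions of Theorem~\ref{thm:upper},
\[
\big|\CVaR_\alpha[G]-\CVaR_\alpha[H_N]\big|\le\alpha^{-1}\gamma^{nN^2/5-CN}.
\]
\end{corollary}

\begin{proof}
Suppose that $\E H^k=\E G^k$ for an even $k\ge2$, and that $\dk(G,H)\le\varepsilon$. Let $F_G$ and $F_H$ be the distribution functions. Since $\E(Y-s)_+=\int_s^\infty\PP(Y>z)\,dz$, for every $a>0$ we have
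\begin{align*}
\alpha\big|\CVaR_\alpha[G]-\CVaR_\alpha[H]\big|&\le\|F_G-F_H\|_1\\
&\le2a\varepsilon+\E(|G|-a)_++\E(|H|-a)_+\le2a\varepsilon+2a^{1-k}\E G^k .
\end{align*}
The choice $a=\|G\|_{L^k}\varepsilon^{-1/k}$ gives the bound $4\|G\|_{L^k}\varepsilon^{1-1/k}$.

For $H=\hat G_{N,m}$ take $k=m$; the moments agree by Lemma~\ref{lem:rem}, after conditioning on $w_0,\dots,w_{N-1}$. For $H=H_N$ take $k=2nN$. Let $\varepsilon$ be the bound in the corresponding theorem. In both cases $\varepsilon^{-1/k}\le e^{CN}$, and $\|G\|_{L^k}$ grows at most polynomially in $N$ by \eqref{eq:mom}.
\end{proof}

\section{Conclusions}

The rate $\gamma^N$ in distributional LQR is a property of truncation, and other approximations with $N$ disturbances do much better. For general disturbance densities, matching $m$ moments of an $(n+1)$-dimensional remainder gives total variation error $o(\gamma^{mN})$, and mild further conditions give $\gamma^{cN^2}$. For Gaussian disturbances, the optimal error among quadratic polynomials is $\gamma^{nN^2/5+O(N)}$. Two questions remain open. The coefficients of $H_N$ come from a fixed-point theorem, and we have not analysed an algorithm for computing them. We also do not know whether a single quadratic polynomial attains a super-geometric rate for general non-Gaussian noise.

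\end{document}
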